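# The Normal Law on a Compact Riemannian Manifold: Least Information with a Prescribed Fréchet Mean

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noisy rotations and directions are commonly modelled by the Riemannian Normal law, defined as the least informative distribution with a given mean and covariance. Its usual density is the exponential of a quadratic polynomial in the exponential chart. The derivation of this density only makes the centre a critical point of the variance, whereas a Fréchet mean is a global minimum.

In this article we solve the problem with the true constraint on every compact manifold without boundary, for every covariance interior to the attainable set. The exponent of the solution has a Lévy–Khintchine form, and unless it is quadratic, the mean is degenerate or not unique. It is quadratic for all sufficiently small covariances. It fails to be so for an open set of covariances whenever the manifold has a shortest non-contractible loop along which the curvature does not vanish identically. On the spheres we find the exact threshold: the usual density, with concentration $\Gamma$ and covariance $\Sigma$, solves the problem if and only if $\Gamma\Sigma\le \mathrm{Tr}(\Gamma\Sigma)\,\mathrm{Id}$. For 3D rotations and rigid transformations, it solves the problem for every positive definite $\Gamma$.

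## 1. INTRODUCTION

A noisy measurement is usually summarized by a mean and a covariance matrix. To compute a likelihood from this summary, one takes the distribution that contains the least further information. In a vector space this is the Gaussian. Pennec [10, 11] carried the principle over to random primitives, that is, random points of a Riemannian manifold. Writing $v$ for the coordinates in the exponential chart at the mean $\bar x$, and assuming that the domain of the chart is symmetric, he obtained the density

$$N_{\bar x,\Gamma}=k\,\exp\left(-\tfrac12\Gamma(v)\right),\qquad \Gamma(v)=v^T\Gamma v. \tag{1}$$

In that derivation the mean enters through the equation $E[v]=0$, which is necessary but not sufficient. To be a Fréchet mean, $\bar x$ has to compete with every other point of the manifold, and this gives infinitely many constraints. The problem we investigate is to decide when (1) satisfies them, and to find the least informative law when it does not.

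On the circle, the answer follows from the study of (1) in [2] and of circular means in [7]. In non-positive curvature and without cut locus, the variance is convex and the difficulty disappears; see [13] for the maximum entropy property in that setting. In positive curvature, the mean has been located for rotationally symmetric laws, using reflections [9], and for concentrated Gibbs laws on simply connected compact symmetric spaces [14]. We know of no published solution of the constrained problem on a compact manifold of dimension at least two.

Section 2 solves it for every covariance interior to the attainable set (Theorem 1). We then show that (1), completed by a linear term, is the solution for small covariances (Theorem 2), and that a curved shortest non-contractible loop makes it fail for larger ones (Theorem 3). Section 3 gives the exact domain of validity of (1) on the spheres (Theorem 4) and, in dimension at least three, explicit Normal laws outside this domain (Theorem 5). Section 4 justifies (1) for rotations and rigid transformations, for every positive definite concentration (Theorem 6).

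### 1.1. Exponential chart and volume

Unless otherwise stated, $\mathcal M$ is a smooth compact connected Riemannian manifold without boundary, of dimension $n\ge2$. We fix a point $\bar x$. Its cut locus has null volume, and $\exp_{\bar x}$ is a diffeomorphism from a star-shaped open set $\mathcal D$ onto the complement of the cut locus. We write $v=v(x)$ for the inverse map and $r=|v|$. The volume is $\theta(v)\,dv$, with $\theta$ bounded and positive on $\mathcal D$.

For $x$ outside the cut locus, $h(x)$ denotes the Hessian at $\bar x$ of $\frac12\mathrm{dist}(\cdot,x)^2$. The letters $c,C$ denote positive constants.

### 1.2. Mean value, covariance and information

The variance of a random primitive $x$ about $y$ is $\sigma^2(y)=E[\mathrm{dist}(y,x)^2]$. Its global minima are the *Fréchet means* and its local minima are the *Karcher means*. The mean $\bar x$ is *degenerate* if $\sigma^2(\exp_{\bar x}tw)-\sigma^2(\bar x)=o(t^2)$ for some $w\ne0$.

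The covariance is $\Sigma=E[vv^T]$, and the information of a density is $I[p]=\int p\log p$. We will use the Gibbs inequality $I[q]\ge E_q[\log p]$, in which equality holds only for $q=p$.

**Definition 1 (Admissible covariance)** *Let $\mathcal A$ be the convex set of covariances of the random primitives that have $\bar x$ as a Fréchet mean and give no mass to its cut locus. A symmetric matrix is admissible at $\bar x$ if it is interior to $\mathcal A$.*

**Definition 2 (Normal law)** *The Normal law of mean $\bar x$ and covariance $\Sigma$ is the density of least information among those that have $\bar x$ as a Fréchet mean and $\Sigma$ as covariance.*

**Definition 3 (Quadratic law)** *The quadratic law $P_\Sigma$ is the density $k\exp(\langle\beta,v\rangle-\frac12\Gamma(v))$ such that $E[v]=0$ and $E[vv^T]=\Sigma$. The symmetric matrix $\Gamma$ need not be positive.*

By the Gibbs inequality, there is at most one quadratic law for each $\Sigma$.

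## 2. THE NORMAL LAW ON A COMPACT MANIFOLD

### 2.1. The mean value as a family of linear constraints

Choose a smooth map $\ell:\mathcal M\to T_{\bar x}\mathcal M$ that agrees with $v$ near $\bar x$. For $y\ne\bar x$ put

$$K_y(x)=\frac{\mathrm{dist}(y,x)^2-|v(x)|^2+2\langle\ell(y),v(x)\rangle}{\mathrm{dist}(\bar x,y)^2}.$$

This is a bounded function of $x$, and it depends continuously on $y\neq\bar x$ in the uniform norm.

We compactify $\mathcal M\setminus\{\bar x\}$ by adding the sphere of unit directions $w$ at $\bar x$, and call the result $\widehat{\mathcal M}$. On the added sphere we set $K_w(x)=h(x)(w,w)$. By Taylor's formula, $K$ is jointly continuous for $y\in\widehat{\mathcal M}$ and $x$ outside the cut locus. There are positive constants $r_0,C_0$, which can be chosen independent of $\bar x$, such that for all $y$

$$K_y\ge\tfrac12\ \text{ on }\{r\le r_0\},\qquad K_y\le C_0\ \text{ outside the cut locus}. \tag{2}$$

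The first bound follows from $K_y(\bar x)=1$. The second is the semiconcavity of the squared distance.

For a law that gives no mass to the cut locus,

$$\sigma^2(y)-\sigma^2(\bar x)=-2\langle\ell(y),E[v]\rangle+\mathrm{dist}(\bar x,y)^2\,E[K_y].$$

Since $K_y\le C_0$, the point $\bar x$ is a Fréchet mean if and only if

$$E[v]=0\quad\text{and}\quad E[K_y]\ge0\ \text{ for all }y\ne\bar x. \tag{3}$$

By Fatou's lemma, $y\mapsto E[K_y]$ is upper semicontinuous on $\widehat{\mathcal M}$. Hence (3) implies $E[K_w]\ge0$ for every direction $w$, and the mean is degenerate if $E[K_w]=0$ for some $w$.

### 2.2. Minimizing the information

Let $\Sigma$ be admissible, and put $T=(v,vv^T)$ and $T_0=(0,\Sigma)$. We use the duality for information projections [3] with finitely many of the constraints (3), and then pass to the limit. The upper bound in (2) is all that we need to know about the cut locus.

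**Strictly feasible densities.** Let $\mathcal Q$ be the set of bounded densities $q$ with $\inf_y E_q[K_y]>0$. We claim that $T_0$ is interior to the convex set $\mathcal C=\{E_q[T]:q\in\mathcal Q\}$.

Every bounded density supported in $\{r\le r_0\}$ belongs to $\mathcal Q$. Let $q_*$ be the one for which $v$ is uniform on this ball. Perturbing $q_*$ by polynomials of degree two shows that its moments $(0,\Sigma_*)$ are interior to $\mathcal C$.

Now take a law as in Definition 1. Restrict it to a compact set of mass at least $1-\varepsilon$ that avoids the cut locus. By (2) and (3), the integral of every $K_y$ is at least $-C_0\varepsilon$. After a fine enough smoothing in the chart, it is at least $-2C_0\varepsilon$. Adding $5C_0\varepsilon\,q_*$ and normalizing gives an element of $\mathcal Q$. Letting $\varepsilon\to0$, we see that $\{0\}\times\mathcal A$ lies in the closure of $\mathcal C$.

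Since $\Sigma$ is interior to $\mathcal A$, the point $T_0$ is a strict convex combination of $(0,\Sigma_*)$ and a point of this closure. The claim follows.

**Finitely many constraints.** For a vector $\lambda$ and a finite positive measure $\mu$ on $\widehat{\mathcal M}$, put

$$G_\mu(x)=\int K_y(x)\,d\mu(y),\qquad \Phi(\lambda,\mu)=\log\int_{\mathcal M} e^{\langle\lambda,T-T_0\rangle+G_\mu}.$$

By the claim, there are $\delta>0$ and finitely many $q_i\in\mathcal Q$ such that $E_{q_i}[K_y]\ge\delta$ for all $i,y$, and $\max_i\langle\lambda,E_{q_i}[T]-T_0\rangle\ge\delta|\lambda|$ for all $\lambda$. The Gibbs inequality gives

$$\Phi(\lambda,\mu)\ge\delta\big(|\lambda|+\mu(\widehat{\mathcal M})\big)-\max_i I[q_i]. \tag{4}$$

Let $y_1,y_2,\dots$ be dense in $\mathcal M\setminus\{\bar x\}$. By (4), $\Phi$ attains a minimum $\Phi_j$ at some $(\lambda_j,\mu_j)$ when $\mu$ is restricted to $\{y_1,\dots,y_j\}$. Since $\Phi_j\le\Phi(0,0)$, the quantities $\lambda_j$, $\mu_j(\widehat{\mathcal M})$ and $\Phi_j$ are bounded independently of $j$. The optimality conditions say that the density

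$$p_j=\exp\big(\langle\lambda_j,T-T_0\rangle+G_{\mu_j}-\Phi_j\big)$$

satisfies $E[T]=T_0$, $E[K_{y_i}]\ge0$ for $i\le j$, and $E[G_{\mu_j}]=0$. The case $j=0$ shows that $P_\Sigma$ exists.

**Passing to the limit.** Along a subsequence, $\lambda_j\to\lambda$, $\Phi_j\to\Phi_\infty$ and $\mu_j\to\mu$ weakly. Then $G_{\mu_j}\to G_\mu$ outside the cut locus. The functions $G_{\mu_j}$ have a common upper bound, so both $p_j$ and $G_{\mu_j}p_j$ are uniformly bounded. By dominated convergence,

$$p=\exp\big(\langle\lambda,T-T_0\rangle+G_\mu-\Phi_\infty\big)$$

is a density that satisfies (3), $E_p[T]=T_0$ and $E_p[G_\mu]=0$. As $E_p[K_y]\ge0$ on $\widehat{\mathcal M}$, the last equality means that $E_p[K_y]=0$ for $\mu$-almost every $y$.

**Optimality.** Let $p$ be any density with this form and these properties. If $q$ has Fréchet mean $\bar x$ and covariance $\Sigma$, then

$$I[q]\ge E_q[\log p]=E_q[G_\mu]-\Phi_\infty\ge-\Phi_\infty=I[p],$$

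with equality only for $q=p$.

It remains to split $\mu$. Its part on the sphere of directions gives a matrix $\Omega=\int ww^T d\mu(w)$. Its other part can be written $\mathrm{dist}(\bar x,y)^2d\nu(y)$. We have proved the following result.

**Theorem 1 (Normal law)** *For every admissible $\Sigma$, the Normal law exists and is unique. Its density is*

$$p(x)=k\exp\Big(\langle\beta,v\rangle-\tfrac12\Gamma(v)+\mathrm{Tr}(\Omega\,h(x))+\int\big[\mathrm{dist}(y,x)^2-|v|^2+2\langle\ell(y),v\rangle\big]\,d\nu(y)\Big), \tag{5}$$

*where $\Omega\ge0$, $\nu$ is a positive measure on $\mathcal M\setminus\{\bar x\}$ that integrates $\mathrm{dist}(\bar x,y)^2$, and*

*(a) $\nu$ is carried by the Fréchet means of $p$;*

*(b) $E_p[\mathrm{Tr}(\Omega h)]=0$.*

*Conversely, a density (5) with Fréchet mean $\bar x$ that satisfies (a) and (b) is the Normal law for its covariance.*

*In particular, the Normal law is $P_\Sigma$ exactly when $\bar x$ is a Fréchet mean of $P_\Sigma$. Otherwise, the Normal law has a second Fréchet mean ($\nu\ne0$) or its mean is degenerate ($\Omega\ne0$).*

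The terms in $\beta$, $\Omega$ and $\nu$ are the drift, diffusion and jump parts of a Lévy generator, applied to $\mathrm{dist}(\cdot,x)^2$ at $\bar x$.

Requiring a unique mean in Definition 2 would not avoid the second case. Take $q\in\mathcal Q$ with $E_q[T]=T_0$. The mixtures $(1-\varepsilon)p+\varepsilon q$ have $\bar x$ as their only mean, and their information tends to $I[p]$. The infimum would therefore be the same, and it would not be attained when $p$ has several means.

### 2.3. Quadratic laws with a nearly singular covariance

We need the behaviour of $P_{\Sigma_j}$ for positive definite matrices $\Sigma_j$ in two cases:

* (i) $\Sigma_j\to0$, where the base point may depend on $j$;
* (ii) $\Sigma_j\to s^2uu^T$, where $|u|=1$, $\{t:tu\in\mathcal D\}=(-t_0,t_0)$ and $0<s<t_0$.

Work in an eigenbasis of $\Sigma_j$, whose first vector tends to $u$ in case (ii), and put $v=\Sigma_j^{1/2}z$. The functions $m_j(z)=(\theta1_{\mathcal D})(\Sigma_j^{1/2}z)$ are uniformly bounded. In case (i) they tend to $1$. In case (ii) they tend almost everywhere to $(\theta1_{\mathcal D})(sz_1u)$, and they vanish when $|z_1|$ exceeds a fixed constant.

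The rescaled parameters of $P_{\Sigma_j}$ are characterized as the minimizer of the convex function

$$(\beta',\Gamma')\mapsto\log\int e^{\langle\beta',z\rangle-\Gamma'(z)/2}\,m_j(z)\,dz+\tfrac12\mathrm{Tr}\,\Gamma'.$$

Consider the open set where $\Gamma'>0$ in case (i), or where the block of $\Gamma'$ on $(z_2,\dots,z_n)$ is positive definite in case (ii). On this set the functions converge by dominated convergence, and locally uniformly by convexity.

The limit is strictly convex and has a critical point. In case (i) this point corresponds to the standard Gaussian. In case (ii) it corresponds to the product of a standard Gaussian in $(z_2,\dots,z_n)$ with a one-dimensional quadratic law of mean $0$ and variance $1$, which exists because $s<t_0$. Hence the minimizers exist for large $j$ and converge to that point.

**Lemma 1 (Singular limits)** *In both cases $P_{\Sigma_j}$ exists for large $j$. In case (i), $\Sigma_j^{1/2}\beta_j\to0$ and $\Sigma_j^{1/2}\Gamma_j\Sigma_j^{1/2}\to\mathrm{Id}$. In case (ii), $P_{\Sigma_j}$ converges weakly to a law on the geodesic $t\mapsto\exp_{\bar x}(tu)$, $|t|<t_0$, with density $\theta(tu)e^{Q(t)}$, where $Q$ is a polynomial of degree at most two.*

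### 2.4. Small covariances

A quadratic law reaches the cut locus however small $\Sigma$ is. There $K_y$ has no lower bound uniform in $y$, and the cut locus can contribute to the Hessian of the variance [8]. Moreover, a very anisotropic law need not have a small density there. We therefore estimate $K_y$ on each ray separately.

**An estimate along rays.** For a unit vector $u$ with cut time $t_u$, we show that

$$\int_{r_0}^{t_u}\theta(tu)\,\max\big(-K_y(\exp_{\bar x}tu),0\big)\,dt\le C, \tag{6}$$

uniformly in $\bar x$, $u$ and $y\ne\bar x$. We may assume that $\delta=\mathrm{dist}(\bar x,y)$ is small, since otherwise $K_y$ is bounded.

Put $x=\exp_{\bar x}(tu)$ and $\tau=t_u-t$. Let $\alpha_0$ and $\alpha_1$ be minimizing geodesics, parametrized by $[0,1]$, from $\bar x$ and from $y$ to $x$. Put $\xi=|\dot\alpha_1(1)-\dot\alpha_0(1)|$. The geodesic flow is Lipschitz on compact sets, so $\delta\le C\xi$, and the initial velocities differ by at most $C\xi$ after parallel transport.

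Deform $\alpha_1$ on $[0,\frac12]$, by a variation of size $O(\delta)$, into a curve $\tilde\alpha$ that starts at $\bar x$. The first variation formula gives

$$0\le\int_0^1|\dot{\tilde\alpha}|^2-t^2\le\delta^2K_y(x)+C\delta\xi.$$

Thus $-K_y(x)\le C\xi/\delta$. By (2), the length of $\tilde\alpha$ is also at most $t+C\delta\xi$.

The curves $\tilde\alpha$ and $\alpha_0$ meet at $x$ at an angle $\varphi$, with $\xi\le C\varphi+\delta$. Follow $\tilde\alpha$, and then the extension of $\alpha_0$ for a length $\tau'=\min(\tau,r_0/4)$. By hinge comparison, cutting the corner at $x$ saves a length of at least $c\tau'\varphi^2$. The extended $\alpha_0$ is still minimizing, so $\tau'\varphi^2\le C\delta\xi$. It follows that $\xi\le C\min(\delta/\tau,1)$.

Finally, by the symmetry of the volume density, the differential of $\exp_x$ at $-\dot\alpha_0(1)$ has determinant $\theta=\theta(tu)$. Its smallest singular value is thus at least $c\theta$, and Taylor's formula gives $\theta\xi\le C(\delta+\xi^2)$. Combining the three bounds,

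$$-\theta K_y(x)\le C+C\xi^2/\delta\le C+C\min(\delta/\tau^2,\,1/\delta).$$

Integration in $\tau$ proves (6).

**Locating the mean.** Let $\mathrm{Tr}\,\Sigma$ be small, and put $s=|\Sigma^{-1/2}u|\ge(\mathrm{Tr}\,\Sigma)^{-1/2}$. By Lemma 1, $P_\Sigma$ exists, with $|\langle\beta,u\rangle|\le s$ and $\Gamma(u)\ge s^2/2$. Its exponent $Q(t)$ along the ray therefore has derivative at most $-s^2r_0/16$ for $t\ge r_0/4$.

On $[0,r_0]$ we use (2) and keep only the contribution of $[r_0/4,r_0/2]$. Beyond $r_0$ we use (6). This gives

$$\int_0^{t_u}K_y\,e^{Q(t)}\theta(tu)\,t^{n-1}dt\ \ge\ e^{Q(r_0/2)}\big(c-Ce^{-s^2r_0^2/32}\big)>0.$$

Integrating over $u$, we get $E[K_y]>0$ for every $y\ne\bar x$. So $\bar x$ is the only Fréchet mean of $P_\Sigma$. These matrices $\Sigma$ form an open set, so they are admissible.

**The linear term.** If $\theta1_{\mathcal D}$ is even, then $\beta=0$ by uniqueness. Conversely, suppose that $\beta=0$ for an open set of $\Sigma$. The moment map of an exponential family is a diffeomorphism onto its image, so $\int_{\mathcal D}v\,e^{-\Gamma(v)/2}\theta\,dv$ vanishes for an open set of $\Gamma$. By analyticity it vanishes for all $\Gamma$. Differentiating at $\Gamma=0$ shows that all odd moments of $\theta1_{\mathcal D}$ are zero.

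**Theorem 2 (Small covariances)** *There is $\varepsilon>0$, depending only on $\mathcal M$, such that every $\Sigma>0$ with $\mathrm{Tr}\,\Sigma<\varepsilon$ is admissible, its Normal law is $P_\Sigma$, and $\bar x$ is the only Fréchet mean of this law. The linear term vanishes for all these $\Sigma$, so that the law is (1), if and only if $\theta1_{\mathcal D}$ is even almost everywhere.*

### 2.5. Manifolds that are not simply connected

Let $\alpha$ be a shortest non-contractible closed geodesic, with unit speed and length $L$. It is an isometrically embedded circle, because a shortcut would produce a shorter non-contractible loop.

Every point $y$ is at distance at least $L/2$ from some point $\alpha(t_1)$. Otherwise we could decompose $\alpha$ into triangles with apex $y$ and perimeter less than $L$, which are all contractible. Hence $\mathrm{dist}(y,\alpha(t))\ge L/2-|t-t_1|$, and the uniform law on $\alpha$ satisfies $\sigma^2(y)\ge L^2/12$, with equality on $\alpha$.

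Let $\bar x$ be a point of $\alpha$ and $u$ the unit tangent there. We have just shown that $\Sigma_\infty=\frac{L^2}{12}uu^T$ belongs to $\mathcal A$. Since $\mathcal A$ is convex with non-empty interior, $\Sigma_\infty$ is a limit of admissible matrices.

Suppose that the Normal law is quadratic along a sequence of admissible matrices tending to $\Sigma_\infty$. The limit law of Lemma 1 is carried by $\alpha$, has $\bar x$ as a Fréchet mean, and has $\sigma^2(\bar x)=L^2/12$. For any law carried by $\alpha$, the average of $\sigma^2$ over $\alpha$ is $L^2/12$. So $\sigma^2$ is constant on $\alpha$. The squared distance of a circle has no vanishing Fourier coefficient, so the limit law is uniform. Therefore $\log\theta(tu)$ is a polynomial of degree at most two.

Let $R_\alpha=R(\cdot,\dot\alpha)\dot\alpha$ be the curvature operator along $\alpha$ and $\varrho$ its trace. The expansion of the volume density [6] reads

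$$\log\theta(tu)=-\frac{\varrho}{6}t^2-\frac{\dot\varrho}{12}t^3-\Big(\frac{\ddot\varrho}{40}+\frac{\mathrm{Tr}\,R_\alpha^2}{180}\Big)t^4+O(t^5).$$

If our supposition holds at every point of $\alpha$, then $\dot\varrho\equiv0$, and consequently $R_\alpha\equiv0$.

Note also that condition (b) of Theorem 1 forces $\Omega=0$ when $h$ is everywhere positive definite. This is the case in non-positive curvature. It is also the case on real projective spaces and their quotients, where in curvature one the eigenvalues of $h$ are $1$ and $r\cot r$, with $r<\pi/2$.

**Theorem 3 (Failure of the quadratic form)** *Assume that $\mathcal M$ has a shortest non-contractible closed geodesic $\alpha$ with $R_\alpha\not\equiv0$. Then, at some point of $\alpha$, the Normal law is not quadratic for a non-empty open set of admissible covariances. If in addition $\mathcal M$ has non-positive curvature, or is a round real projective space or one of its quotients, all these Normal laws have several Fréchet means.*

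The last case contains the 3D rotations and the semi-oriented and non-oriented trihedra of [10].

## 3. THE EXACT THRESHOLD ON THE SPHERES

Let $\mathcal M$ be the unit sphere $S^n$ and $\bar x=e_0$. We write $v=ru$ and $x=(\cos r,\ u\sin r)$, so that $\theta=(\sin r/r)^{n-1}$. By symmetry, the quadratic laws are the laws (1). We take $\Gamma$ diagonal, with entries $\gamma_1\le\dots\le\gamma_n$ of arbitrary signs. Then $\Sigma$ is diagonal, with entries $\Sigma_j>0$.

The squared distance is $g(\langle x,y\rangle)$, where $g=\arccos^2$. We put

$$\kappa(z)=-g'(z)=\frac{2\arccos z}{\sqrt{1-z^2}}=2\int_0^\infty\frac{d\tau}{\cosh\tau+z}. \tag{7}$$

Thus $\kappa$ is decreasing and convex, all even derivatives of $g$ are non-negative, and $g''\ge g''(1)=2/3$.

### 3.1. Reduction to a principal axis

Let $y=(\cos t,\ w\sin t)$ with $|w|=1$. By (7), the Taylor series of $g$ at $z$ converges within radius $1+z$. As the law is even,

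$$\sigma^2(y)=E\sum_{m\ge0}\frac{g^{(2m)}(\cos r\cos t)}{(2m)!}\,(\sin r\sin t)^{2m}\,\langle u,w\rangle^{2m}.$$

We claim that, for fixed $t$, this is smallest at $w=e_n$. Conditioning on $r$, it suffices to show that for a positive decreasing function $f$,

$$\int_{S^{n-1}}\langle u,w\rangle^{2m}f(\Gamma(u))\,du\ \ge\ \int_{S^{n-1}}u_n^{2m}f(\Gamma(u))\,du. \tag{8}$$

After dropping the terms that are odd in some coordinate, $\langle u,w\rangle^{2m}$ is a non-negative combination of monomials $\prod u_j^{2m_j}$ with $\sum m_j=m$. Under the probability proportional to such a monomial, $(u_j^2)$ has the Dirichlet law with parameters $\frac12+m_j$. So we can write $u_j^2=Y_j/\sum Y_i$, where $Y_j$ is the sum of a Gamma$(\frac12)$ variable and of $m_j$ exponential variables, all independent.

Moving all $m$ exponential variables to the index $n$ does not decrease $\Gamma(u)$. Hence the average of $f(\Gamma(u))$ is smallest for the monomial $u_n^{2m}$. Since $\langle u,w\rangle^{2m}$ and $u_n^{2m}$ have the same integral, (8) follows.

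### 3.2. The derivative of the variance

Fix an index $i$ and let $V(t)=\sigma^2(\cos t,\ e_i\sin t)$. Put $a=v_i$ and $b=|v-ae_i|$, so that $(a,b)$ ranges over a half disc. We use the notation

$$A=\cos r\cos t,\qquad B=a\,\frac{\sin r}{r}\,\sin t,\qquad \psi=g(A-B)-g(A+B)=\int_{A-B}^{A+B}\kappa .$$

Let $X$ be the vector field generating the rotations of the plane $(e_0,e_i)$, with $Xx_0=-x_i$ and $Xx_i=x_0$. Then $\partial_t(A\pm B)=\mp X(A\pm B)$. Since $V=\frac12E[g(A+B)+g(A-B)]$, we have $V'=\frac12E[X\psi]$. In the chart,

$$X=r\cot r\;e_i+(1-r\cot r)\,\frac{a}{r^2}\,v. \tag{9}$$

Put $S=b^{n-1}\theta$ and $\{F,G\}=\partial_aF\,\partial_bG-\partial_bF\,\partial_aG$. From (9) one checks that $(n-1)\,b^{n-2}\theta\,X\psi=\{\psi,S\}$. Integrating (1) over the direction of $v-ae_i$ gives $kP(a,b)$, with

$$P=e^{-\gamma_ia^2/2}N(b),\qquad N(b)=\int_{e\perp e_i,\ |e|=1}e^{-b^2\Gamma(e)/2}\,de.$$

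The function $\psi$ is Lipschitz, and $S$ vanishes on the boundary of the half disc. Integration by parts gives

$$\frac{2(n-1)}{k}\,V'(t)=\iint\{\psi,S\}\,P=\iint\psi\,\{S,P\}=\iint S\,\{P,\psi\}. \tag{10}$$

As $t\to0$, $\psi/t$ tends boundedly to $4a$. We take the limit in the second integral, and then use the third with $4a$ in place of $\psi$:

$$V''(0)=-\frac{2k}{n-1}\iint S\,\partial_bP=\frac{2}{n-1}\sum_{j\ne i}\gamma_j\Sigma_j. \tag{11}$$

So $\bar x$ can be a Karcher mean only if these $n$ sums are non-negative. We are going to show that this local condition is enough to make it a global minimum.

### 3.3. A monotonicity property

Fix $0<t<\pi$ and regard $\psi$ as a function of $(a,r)$, with $0<a<r<\pi$. By convexity of $\kappa$, the ratio $\psi/B=\int_{-1}^1\kappa(A+sB)\,ds$ is non-decreasing in $B$. Hence $\psi/a$ is non-decreasing in $a$.

We now show that $\partial_r\psi<0$. With $\kappa_\pm=\kappa(A\pm B)$, so that $\kappa_->\kappa_+$, we have

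$$-\partial_r\psi=B\Big(\frac1r-\cot r\Big)(\kappa_-+\kappa_+)-\sin r\cos t\,(\kappa_--\kappa_+). \tag{12}$$

This is positive if $t\ge\pi/2$. For $t<\pi/2$, we have to prove that

$$\rho(B)\Big(\frac1r-\cot r\Big)>\sin r\cos t,\qquad\text{where }\ \rho(B)=B\,\frac{\kappa_-+\kappa_+}{\kappa_--\kappa_+}.$$

By (7), $\rho(B)$ is the average of $\cosh\tau+A$ for the weight $((\cosh\tau+A)^2-B^2)^{-1}d\tau$. Thus $\rho>1+A$. Increasing $B$ multiplies the weight by a strictly decreasing function of $\tau$, so $\rho$ is strictly decreasing.

**First case: $r+t\ge\pi$.** Here $0<\cos t\le-\cos r$, and so $\rho>1+A\ge\sin^2r$. This gives $\rho\,(1/r-\cot r)>-\sin r\cos r\ge\sin r\cos t$.

**Second case: $r+t<\pi$.** Since $B<\sin r\sin t$, it suffices to show that the right side of (12) is non-negative at $B=\sin r\sin t$. At this value, $\kappa_\pm=2(r\mp t)/\sin(r\mp t)$. For $r\ne t$, the right side of (12) then equals

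$$4t\,\sin^2r\,\sin^2t\ \frac{J(t)-J(r)}{\sin(r+t)\,\sin(r-t)},\qquad J(r)=\cot r\Big(\frac1r-\cot r\Big).$$

The value at $r=t$ follows by continuity. It remains to see that $J$ decreases on $(0,\pi)$. We have

$$r^2\sin^3r\;J'(r)=(2r^2-\sin^2r)\cos r-r\sin r.$$

This is negative for $r\ge\pi/2$. For $r<\pi/2$, it is non-positive by Wilker's inequality $(\sin r/r)^2+\tan r/r\ge2$ [15]. That inequality follows from the arithmetic-geometric mean inequality and from

$$(\sin r/r)^3\ge(1-r^2/6)^3\ge1-r^2/2+r^4/24\ge\cos r.$$

**Lemma 2 (Monotonicity)** *For $0<t<\pi$ and $0<a<r<\pi$, the positive function $\psi/a$ is non-decreasing in $a$ at fixed $r$, and has a negative derivative in $r$ at fixed $a$.*

### 3.4. From a local to a global minimum

Assume that $\Gamma\ne0$ and $\sum_{j<n}\gamma_j\Sigma_j\ge0$. Then $\gamma=\gamma_n$ is positive. We take $i=n$ and prove that $V'(t)>0$ on $(0,\pi)$. The last integral in (10) is

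$$\iint S\,\partial_aP\,\partial_b\psi\ -\iint S\,\partial_bP\,\partial_a\psi. \tag{13}$$

The first term is positive by Lemma 2, because $\partial_aP=-\gamma aP$ and $\psi$ is odd in $a$.

In the second term we integrate by parts in $a$, using $\theta=0$ at $r=\pi$. This term becomes

$$\int_0^\pi\big(-N'(b)\big)\,b^{n-1}Z(b)\,H(b)\,db,\qquad Z(b)=\int\theta\,e^{-\gamma a^2/2}\,da. \tag{14}$$

Here $H(b)\ge0$ is the average of $\psi/a$, at fixed $b$, for the weight

$$-a\,\partial_a\big(\theta e^{-\gamma a^2/2}\big)=a^2e^{-\gamma a^2/2}\,\Theta(a^2+b^2),$$

whose total mass is $Z(b)$. In the variable $s=r^2$, we have $\Theta=\gamma\theta-2\,d\theta/ds$.

**The function $\Theta$ is log-concave.** As a function of $s$, $\theta$ is the locally uniform limit of the polynomials $\theta_m=\prod_{l\le m}(1-s/(l\pi)^2)^{n-1}$. By Rolle's theorem applied to $e^{-\gamma s/2}\theta_m$, the polynomial $\gamma\theta_m-2\theta_m'$ has only real roots. It is positive on $[0,\pi^2)$, hence log-concave there. So is the limit $\Theta$, which we extend by zero beyond $\pi^2$.

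**The function $H$ is non-increasing.** We follow the idea of Efron's monotonicity theorem [4]. Under the above weight, $z=a^2$ has a density proportional to $f(z)\,\Theta(z+b^2)$, where $f(z)=z^{1/2}e^{-\gamma z/2}1_{z>0}$.

As $\Theta$ is log-concave, $a^2$ decreases with $b$ in the likelihood ratio order. As $f$ is log-concave, $r^2=a^2+b^2$, which has a density proportional to $f(s-b^2)\Theta(s)$, increases with $b$ in the same order. For $b_1<b_2$, the quantile coupling thus gives $|a_2|\le|a_1|$ and $r_2\ge r_1$ simultaneously. Lemma 2 yields $H(b_2)\le H(b_1)$.

**Conclusion.** The function $N$ is convex in $b^2$. So $-N'$ changes sign at most once, from positive to negative. Moreover, by (11),

$$\int_0^\pi(-N')\,b^{n-1}Z\,db=\frac1k\sum_{j<n}\gamma_j\Sigma_j\ \ge0.$$

If $-N'$ does not change sign, it is therefore non-negative, and so is (14). If it changes sign at $b_*$, then (14) is at least $H(b_*)$ times the last integral. In both cases (13) is positive. With Section 3.1, this shows that $\sigma^2(y)>\sigma^2(\bar x)$ for all $y\ne\bar x$. For $\Gamma=0$ the law is uniform and every point is a mean.

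**Theorem 4 (Normal law on the spheres)** *Let $n\ge2$, let $\Gamma$ be any symmetric matrix, and let $\Sigma$ be the covariance of $N_{\bar x,\Gamma}$ on $S^n$. The following are equivalent:*

1. *$N_{\bar x,\Gamma}$ is the Normal law of mean $\bar x$ and covariance $\Sigma$;*
2. *$\bar x$ is a Fréchet mean of $N_{\bar x,\Gamma}$;*
3. *$\bar x$ is a Karcher mean of $N_{\bar x,\Gamma}$;*
4. *$\Gamma\Sigma\le\mathrm{Tr}(\Gamma\Sigma)\,\mathrm{Id}$.*

*When they hold and $\Gamma\ne0$, the Fréchet mean is unique. They hold for every $\Gamma\ge0$, and on $S^2$ they hold only then.*

### 3.5. Beyond the threshold

**The threshold is crossed by admissible covariances.** Let $\Sigma>0$ be diagonal, with $\mathrm{Tr}\,\Sigma=r^2<\pi^2/4$. Give each vector $v=\pm re_j$ the mass $\Sigma_j/(2r^2)$. The function $y\mapsto E[g(\langle x,y\rangle)]$ is convex on the unit ball of $\mathbb R^{n+1}$, and its gradient at $e_0$ is $-2r\cot r\,e_0$. So $e_0$ minimizes it. Hence every $\Sigma>0$ of trace less than $\pi^2/4$ is admissible.

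Now take $\Gamma=\mathrm{diag}(0,\dots,0,\gamma)$. As $\gamma\to\infty$,

$$\mathrm{Tr}\,\Sigma\ \to\ \frac{\int_0^\pi r\sin^{n-1}r\,dr}{\int_0^\pi r^{-1}\sin^{n-1}r\,dr}<\frac{\pi^2}4,$$

by symmetry about $\pi/2$ and Jensen's inequality. Fix a large $\gamma$ and replace the zeros by small negative numbers. The covariance remains admissible, but condition 4 fails.

**An explicit family.** For $n\ge3$, some of the non-quadratic Normal laws can be computed. Put

$$\eta(x)=h(x)(e_n,e_n)=r\cot r+u_n^2(1-r\cot r).$$

For $\Gamma$ diagonal and $\omega>0$, consider

$$p=k\exp\big(-\tfrac12\Gamma(v)+\omega\,\eta\big),\qquad\text{subject to }E[\eta]=0. \tag{15}$$

By Theorem 1, this is a Normal law as soon as $\bar x$ is one of its Fréchet means. To test this, define

$$\varepsilon=\tfrac12E[x_n^2\,g''(x_0)],\qquad\varepsilon'=\tfrac12E[x_n^2\,|g'''(x_0)|],\qquad m=\tfrac13\min_{0\le j<n}E[x_j^2].$$

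Since $\frac12x_n^2g''(x_0)=u_n^2(1-r\cot r)$, the constraint in (15) reads $E[r\cot r]=-\varepsilon$.

These quantities are finite. Near $r=\pi$ we have $x_n^2|g'''(x_0)|=O((\pi-r)^{-3})$, the average of $e^{\omega\eta}$ over $u$ is $O((\pi-r)^{(n-1)/2})$, and the volume contributes $(\pi-r)^{n-1}$. The product is bounded for $n\ge3$.

Write $y=(y_0,y',y_n)$ and $d=1-y_0$. The law is invariant under the change of sign of each of $x_1,\dots,x_n$. Using $g''\ge2/3$ and the convexity of $g''$, we get

$$\sigma^2(y)\ge m|y'|^2+E[g(x_0y_0)]+\tfrac12y_n^2\,E[x_n^2g''(x_0y_0)].$$

The same two properties, applied at $y_0=1$, give

$$E[g(x_0y_0)]\ge\sigma^2(\bar x)-2\varepsilon d+md^2,\qquad\tfrac12E[x_n^2g''(x_0y_0)]\ge\varepsilon-\varepsilon'd.$$

As $y_n^2=2d-d^2-|y'|^2\le2d$, we obtain

$$\sigma^2(y)-\sigma^2(\bar x)\ge(m-\varepsilon)|y'|^2+(m-\varepsilon-2\varepsilon')\,d^2.$$

So $\bar x$ is the only Fréchet mean when $m>\varepsilon+2\varepsilon'$.

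**Choosing the parameters.** Take $\Gamma=\mathrm{diag}(-1,\dots,-1,\gamma)$ and let $\gamma\to\infty$, with $\omega$ in a compact interval of $(0,\infty)$. The normalizing integral is at least $c\gamma^{-1/2}$. The region $\{r\ge1,\ u_n^2\ge\frac12\}$ contributes $O(e^{-\gamma/4})$ to each of the integrals involved. Elsewhere, the factor $e^{\omega\eta}$ makes the integrands bounded.

The expectations therefore converge, uniformly in $\omega$, to those of the isotropic law on $\{v_n=0\}$ with radial density proportional to

$$r^{-1}\sin^{n-1}r\ \exp\big(r^2/2+\omega\,r\cot r\big).$$

Thus $\varepsilon$ and $\varepsilon'$ tend to zero, while $m$ stays bounded below.

For the limit law, $E[\eta]=E[r\cot r]$ tends to $1$ as $\omega\to\infty$. It is negative for small $\omega$, because $\int_0^\pi e^{r^2/2}\sin^{n-2}r\cos r\,dr<0$. Hence, for large $\gamma$, some $\omega>0$ gives both $E[\eta]=0$ and $m>\varepsilon+2\varepsilon'$.

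Finally, the functions $1,v_1^2,\dots,v_n^2,\eta$ are linearly independent. So the map $(\gamma_1,\dots,\gamma_n,\omega)\mapsto(\Sigma_1,\dots,\Sigma_n,E[\eta])$ is a local diffeomorphism, and the construction persists for all nearby diagonal covariances. Rotating the axes gives an open set of matrices.

**Theorem 5 (Normal laws with a degenerate mean)** *On every sphere $S^n$, $n\ge2$, some admissible covariances have a non-quadratic Normal law. For $n\ge3$, there is a non-empty open set of covariances whose Normal law has, in an eigenbasis of $\Sigma$, the form (15) with $\omega>0$. These laws have a unique Fréchet mean, and it is degenerate.*

A vanishing second derivative of the variance is the mechanism behind the slow, or "smeary", convergence of sample means [5]. Such examples are usually obtained by tuning a parameter to a critical value. Here the minimization of information imposes the degeneracy on a whole open set of covariances.

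## 4. ROTATIONS AND RIGID TRANSFORMATIONS

Up to scale, the group of 3D rotations is the projective space $\mathbb{RP}^3$. We treat $\mathbb{RP}^n$ for any $n\ge2$. The chart is that of the sphere, restricted to $r<\pi/2$, and the squared distance is $g(|\langle x,y\rangle|)$.

Because of the absolute value, the reduction of Section 3.1 is no longer available. We replace it by an argument in the spirit of Anderson's inequality [1], which works in every direction.

### 4.1. Radial monotonicity of the variance

Let $p=N_{\bar x,\Gamma}$, with $\Gamma\ge0$ and $\Gamma\ne0$. Let $w$ be any unit vector and $0<t<\pi/2$. We define $a,b,A,B,X$ and $V$ as in Section 3.2, with $w$ in place of $e_i$, and we now put

$$\psi=g(|A-B|)-g(|A+B|).$$

This function has the sign of $a$. As before, $V'=\frac12E[X\psi]$. Both $\psi$ and $p$ are Lipschitz on $\mathbb{RP}^n$, and $X$ preserves the volume. Integrating by parts and using (9),

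$$2V'(t)=\int_{\mathcal D}(1-r\cot r)\,\frac{a\,\psi}{r^2}\,\Gamma(v)\,p\,\theta\,dv\ -\int_{\mathcal D}W\,\partial_wp\,dv, \tag{16}$$

where $W=\psi\,\cos r\,(\sin r/r)^{n-2}$. The first integral is positive.

For the second, we show that $W$ is non-increasing in $r$ at fixed $a>0$. We have $\psi=\int_{|A-B|}^{A+B}\kappa$, and (7) gives $\kappa'\ge-\kappa$ on $[0,1]$. The derivative of $\psi$ with respect to the smaller of $A,B$ is positive. Its derivative with respect to the larger is $\int_{|A-B|}^{A+B}\kappa'\ge-\psi$.

Since $A,B\le1$ and $0\le1/r-\cot r\le\tan r$, we get almost everywhere

$$\partial_r\psi=-\tan r\;A\,\partial_A\psi-\Big(\frac1r-\cot r\Big)B\,\partial_B\psi\ \le\ \psi\tan r.$$

Thus $\psi\cos r$ is non-increasing in $r$, and so is $W$.

Extend $W$ by zero outside $\mathcal D$, and extend $p$ to $\mathbb R^n$ by formula (1). For fixed $a>0$, the function $W$ is a positive mixture of indicators of centred balls of $w^\perp$. By Prékopa's theorem [12], marginals of log-concave functions are log-concave. So the integral of $p$ over such a ball is a log-concave function of $a$. It is also even, hence non-increasing for $a>0$.

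It follows that $\int_{a>0}W\,\partial_wp\le0$. The half space $a<0$ gives the same value, by the symmetry $v\mapsto-v$. By (16), $V'(t)>0$. The variance therefore increases strictly along every geodesic from $\bar x$, up to the cut locus.

### 4.2. Adding a translation

Let $\mathcal M=\mathcal M_0\times\mathbb R^d$ with the product metric, where $\mathcal M_0$ is a sphere or a real projective space. This covers the rigid transformations and the frames, with $\mathcal M_0=\mathbb{RP}^3$, and the points carrying a unit vector or an axis.

The variance is the sum of the variances of the two components. For $\Gamma>0$, the Euclidean component of (1) is centred. Integrating it out leaves a law (1) on $\mathcal M_0$, whose concentration is a Schur complement of $\Gamma$ and is thus positive definite. By Theorem 4 or Section 4.1, $\bar x$ is the only Fréchet mean.

Finally, if $q$ has the same covariance as $p=N_{\bar x,\Gamma}$, then $I[q]\ge E_q[\log p]=I[p]$. This step does not require compactness.

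**Theorem 6 (Normal law on rotations and rigid transformations)** *On $\mathbb{RP}^n$, $n\ge2$, and in particular on the 3D rotations, let $\Gamma\ge0$ be non-zero. Then $\bar x$ is the only Fréchet mean and the only Karcher mean of $N_{\bar x,\Gamma}$, which is the Normal law for its covariance.*

*On $S^n\times\mathbb R^d$ and $\mathbb{RP}^n\times\mathbb R^d$, and in particular on the rigid transformations with the product metric, let $\Gamma>0$. Then $\bar x$ is the only Fréchet mean of $N_{\bar x,\Gamma}$, which is the Normal law for its covariance.*

## 5. DISCUSSION

From a practical point of view, the density (1) does what it was designed for on directions, rotations and rigid transformations. As soon as the concentration is positive definite, however weak or anisotropic, its centre is its unique mean and no other law with that mean and covariance carries less information. On a general compact manifold the same holds for small covariances, provided a linear term is allowed.

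For larger covariances the principle and the formula can part. The equations $E[v]=0$ and $E[vv^T]=\Sigma$ still have a quadratic solution, but $\bar x$ may no longer be its mean. The least informative law is then (5), and its mean is necessarily degenerate or not unique.

Several points are not settled here. We have no explicit description of the set of admissible covariances, and Theorem 1 does not cover its boundary. The exact threshold is obtained only on the spheres. For rotations, Theorems 3 and 6 show that both regimes occur, without locating the transition. For semi-oriented and non-oriented trihedra, we have justified the quadratic form only for small covariances.
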